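\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A FIFO network whose stability region\\ determines the service-time distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a multiclass network of seven first-in-first-out (FIFO) stations with Poisson inputs. All service times are exponential except at one single-class station, where they have a distribution $B$ with finite mean. The set of rates and routing probabilities at which the network is stable determines $B$: for any two different distributions, even with all power moments equal, there are parameters at which the network is positive recurrent for one and transient for the other. More generally, take any weakly continuous functional on the distributions with mean at most $b$. There is a FIFO network, with $B$ used at several stations, whose stability threshold within a suitable interval of arrival rates equals this functional, up to an affine rescaling and any prescribed error.
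\end{abstract}

\section{Introduction}

We study open multiclass queueing networks in which every station serves its customers in order of arrival. Such a network may be unstable although all its loads are less than one; see Bramson (1994) and Seidman (1994). The main tool for proving stability is the fluid approximation of Rybko and Stolyar (1992) and Dai (1995). With it, Bramson (1996) showed that the load conditions suffice when all classes at a station have the same mean service time. Conditions obtained from the fluid model involve only the routing and the first moments. This raises the question of whether these data decide the stability of a FIFO network.

For some other policies they do not. Dai, Hasenbein and Vande Vate (2004) found a network with non-preemptive priorities that is stable when all interarrival and service times are deterministic, and transient when they are exponential. Gamarnik and Hasenbein (2005) discuss what this means for converses to the fluid stability theorem. Foss (2009) conjectured that even simple systems may have stability conditions involving whole distributions, and Chernova, Foss and Kim (2011) gave simulation evidence for adaptive polling. Our starting point is the paper of Chernova, Foss and Kim (2012). It solves a two-queue polling system whose stability condition contains one value of the transform
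$$B^*(s)=\int_{[0,\infty)} e^{-st}\,dB(t)$$
of a service-time distribution $B$. There the dependence disappears if either the adaptive rule or the switch-over times are removed.

In this article we show that the same transform can decide the stability of a FIFO network, where there are no priorities, adaptive rules or switch-over times. We know of no earlier proof that the stability of a FIFO network can depend on more than the routing and the means. In all our networks the inputs are Poisson and the loads are less than one. The service times are exponential, except at lightly loaded single-class stations, where they have a distribution $B$ with finite mean.

The dependence is as strong as possible in two senses. First, \emph{every feature of $B$ can matter}. In one fixed network of seven stations, with $B$ used at one of them, the set of rates and routing probabilities that give stability determines $B$ (Theorem~\ref{th:seven}). In particular, even the full sequence of power moments does not decide stability. Second, \emph{every continuous dependence occurs, up to an arbitrarily small error}. Let $F$ be a weakly continuous $[0,1]$-valued functional on the distributions with mean at most $b$, and let $\eta>0$. Then there are a FIFO network and numbers $\lambda_0<\lambda_1$ with the following property (Theorem~\ref{th:univ}). At the arrival rate $\lambda_0+\theta(\lambda_1-\lambda_0)$, $0\le\theta\le1$, the network is stable if $\theta\le F(B)-\eta$ and transient if $\theta\ge F(B)+\eta$. Hence, given two disjoint closed sets of such distributions, some FIFO network is stable on the first and transient on the second.

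The mechanism differs from that of the polling example, where $B^*$ enters a long-run service rate. Here a large backlog circulates in the network. Once in each cycle, a few individual service times decide whether the whole backlog grows or shrinks. The probability of growth stays sensitive to $B$ however large the backlog is.

Several ingredients are borrowed. Two flows that block each other appear in Rybko and Stolyar (1992). The use of many quick visits to imitate low priority at a FIFO station is due to Bramson (1994). That random choices between fluid paths can govern stability is known from Fayolle, Malyshev and Menshikov (1995) and Foss and Kovalevskii (1999); see also the stable network with an unstable fluid model of Bramson (1999). The new step is to create such a choice under FIFO, with a prescribed probability, and to show that a large backlog must either pass through it or shrink.

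\section{The Model and Its Stability Conditions}

A \emph{FIFO network} has finitely many single-server stations with infinite buffers, finitely many customer classes, and Markov routing. A customer who is routed to a station, even the one just left, joins the end of its queue. External inputs are Poisson, and all primitive random variables are independent. Service times are exponential with positive class-dependent means, except possibly at certain single-class stations called \emph{timers}.

The state $X(t)$ consists of the ordered lists of classes at the stations and the residual service times at the timers. It is a right-continuous strong Markov process. Let $|x|$ be the number of customers in state $x$ plus the sum of its residual times. The network is \emph{stable} if the empty state is reached in finite mean time from every state and has a finite mean return time. Then $X(t)$ has a proper limiting distribution, by regeneration (see Asmussen (2003)). The network is \emph{transient} if, from every initial state, the number of customers tends to infinity almost surely.

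Let $\cM_b$ be the set of distributions on $[0,\infty)$ with mean at most $b$. It is compact and metrizable in the weak topology.

\subsection{The Network}

A \emph{race scheme} consists of the following data.
\begin{itemize}
\item Labels $\ell\in\{\pm1,\dots,\pm k\}$ and distributions $B_\ell$. For $j>0$, the law $B_{-j}$ is a fixed exponential distribution, and $B_j$ is either a fixed exponential distribution or the variable distribution $B\in\cM_b$.
\item A family $\cI$ of $r$ nonempty sets of labels. No set contains both $\ell$ and $-\ell$, and at least one set is a singleton.
\end{itemize}
Enlarging $b$, we assume that $b\ge1$ and that all $B_\ell$ belong to $\cM_b$. Given independent variables $\sigma_\ell$ with laws $B_\ell$, say that $\ell$ \emph{wins} if $\sigma_\ell<\sigma_{-\ell}$. Put
\begin{equation}\label{chi}
\chi={\mathbf I}(\text{some $I\in\cI$ consists of winners only}),\qquad p(B)=\PP(\chi=1).
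\end{equation}
The basic example is $k=1$, $B_1=B$, $B_{-1}$ exponential with rate $s$, and $\cI=\{\{1\}\}$. Then $p(B)=B^*(s)$.

The network of a race scheme has three stations $H,R,A$ and, for each label $\ell$, a timer $T_\ell$ and a \emph{gate} $G_\ell$. There are $2k+r+1$ types of customers, and each type arrives at rate $\lambda$.
\begin{itemize}
\item A \emph{racer} of type $\ell$ follows the route
$$H\to T_\ell\to G_\ell\to G_\ell\to G_{-\ell}.$$
Its service time at $T_\ell$ has law $B_\ell$. Its two \emph{short} services at $G_\ell$ have mean $\delta$, and its \emph{long} service at $G_{-\ell}$ has mean $m$.
\item A \emph{probe} of type $I\in\cI$ starts at $H$. Then, for each $\ell\in I$ in a fixed order, it makes two consecutive visits to $G_\ell$, with short services of mean $\delta$. It finishes at $A$, with a service of mean $h/r$.
\item A \emph{driver} starts at $A$, with a service of mean $q\delta$. After each such service it rejoins $A$ with probability $1-q$. Otherwise it goes to $R$, with a service of mean $1/\mu$, and finishes at $H$. Its total service time at $A$ has mean $\delta$.
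\end{itemize}
All services at $H$ have mean $1/\beta$. Let $\cS$ be the set of all timers and gates, and let $\cU$ be the set of all stations other than $A$.

Informally, a cycle runs as follows. A batch of $N$ drivers passes quickly through $R$ and occupies $H$ for a time $L=N/\beta$. Racers and probes accumulate behind it. When they are released, the first racer to leave its timer in each pair closes the gate of the opposite type, and its followers keep that gate closed for a time of about $\lambda mL$. So $A$ is deprived of probes for a time of about $L$ if $\chi=1$, and about $(1+\lambda m)L$ if $\chi=0$. The load of $A$ is close to one, so it needs a long busy period to catch up. The drivers who arrive during this period form the next batch.

\medskip
\noindent{\bf Parameters.} We choose, in this order, a small $\rho$, large $\beta$, $m$ and $\mu$, a small auxiliary number $\eps$, a small $\delta$, and a small $q$. We put $\zeta=\rho^2$ and, for $\theta\in[0,1]$,
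\begin{equation}\label{par}
h=\frac m\rho,\qquad \kappa=\frac{1+(1-\theta)\rho}{\beta h},\qquad \lambda=\lambda_\theta=\frac{1-\kappa}{h}.
\end{equation}
Thus $\lambda_\theta$ is an increasing affine function of $\theta$. The proofs impose finitely many conditions on each parameter. These conditions involve only the preceding parameters, and \emph{they are uniform in $\theta\in[0,1]$ and $B\in\cM_b$}. From the start we require
$$\beta\ge1,\quad m\ge b,\quad \kappa\le\zeta,\quad \mu\ge 8\beta/\zeta,\quad \eps\le\zeta/(\beta h),\quad \delta\le\zeta/\beta .$$
Constants in $O(\cdot)$ depend only on $k$ and $r$. The letter $C$ denotes constants that may also depend on $\rho,\beta,m,\mu$, but not on $\eps,\delta,q$. We write $y\pm z$ for a quantity within $z$ of $y$.

Note that $\lambda/\beta\le\kappa$ and $\lambda m=\rho(1-\kappa)$. The load of $A$ is $1-\kappa+\lambda\delta<1$. The \emph{sum} of the loads of the stations in $\cU$ is $O(\rho)$, and we assume it is at most $1/2$.

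\medskip
\noindent{\bf Two standard estimates.} We say that an event holds \emph{with overwhelming probability} (w.o.p.) at scale $n$ if, uniformly over the initial states considered, it fails with probability at most $e(n)$, where
\begin{equation}\label{wop}
\sum_{j\ge0}\ \sup_{2^j\le n<2^{j+1}}e(n)<\infty .
\end{equation}
The function $e$ may depend on everything else, including $B$ and $\theta$. We write $o(n)$ for a quantity whose modulus is at most $\gamma n$ w.o.p., for every $\gamma>0$.

Let $S_i$ be the partial sums of i.i.d.\ non-negative variables with finite mean $a$. Then
\begin{equation}\label{lln}
\max_{i\le Cn}|S_i-ia|=o(n).
\end{equation}
Indeed, the maximal deviations of the sums within the index blocks $[2^j,2^{j+1})$ are independent. By the strong law, only finitely many of them exceed $\gamma2^j$. The second Borel--Cantelli lemma then makes the corresponding probabilities summable.

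We use \eqref{lln} without comment for arrivals, routing decisions and service times. Service times may be sampled when a customer enters the network, or later, in the order in which they are needed; either listing is i.i.d. The \emph{work} of a customer in a set of stations is the total service it still needs there. A nonempty set of stations does work at rate at least one.

The second estimate is
\begin{equation}\label{max}
\PP(S_i>\gamma i\text{ for some }i\ge1)\le a/\gamma,\qquad\quad \inf_{i\ge1}S_i/i>0\ \text{ a.s.}
\end{equation}
The first part is the maximal inequality for the reversed martingale $S_i/i$. The second part holds for strictly positive summands, and we use it only for exponential ones. The uniformity in $B$ comes from the fact that the first part involves only the mean.

\subsection{Embedded Process}

Call $x$ a \emph{batch state of size $N$} if $R$ holds $N$ drivers and $|x|\le(1+\eps)N$. We shall observe the network at successive visits to batch states. The first lemma shows how they arise. Stopping times are always truncated at deterministic bounds that they satisfy w.o.p., and a construction stops as soon as one of its steps fails.

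\begin{lemma}\label{lem:amp}
Let $\eps'=\eps/16$. Suppose that initially $\cU$ is empty and $A$ holds $D$ drivers and $P$ probes, in any order, where $D+P\le n$. There is a stopping time $\tau\le Cn$ such that, w.o.p.\ at scale $n$, the number $N'$ of drivers at $R$ at time $\tau$ satisfies
$$N'=D+\frac{\lambda}{\kappa}\cdot\frac{hP}{r}\pm\eps' n,\qquad |X(\tau)|\le N'+\eps' n,$$
and the network holds at least $D+P-\eps' n$ customers throughout $[0,\tau]$.
\end{lemma}

\begin{proof}
Let $\alpha>0$ be small; the constants $C$ will not depend on it. Let $\tau_1$ be the first time at which $A$ holds at most $\alpha n$ probes, truncated at $2hn/\kappa$. All statements below hold w.o.p.

A driver who joins $A$ during $(0,\tau_1)$ finds more than $\alpha n$ probes ahead, so its visit lasts at least $\alpha nh/(2r)$. Hence each driver completes at most $C/\alpha$ visits by time $\tau_1$, and all drivers together complete at most $Cn/\alpha$. If $q$ is small enough, at most $\alpha n$ drivers go to $R$ by time $\tau_1$.

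So, during any subinterval of $[0,\tau_1]$ of length $t$, the work entering $\cU$ is at most $t/2+3\alpha n$. Within $[0,\tau_1]$, therefore, busy periods of $\cU$ last at most $6\alpha n$, and $\cU$ holds at most $C\alpha n$ customers.

If $\delta$ is small enough, $A$ spends a time of at most $\alpha n$ on drivers up to time $2hn/\kappa+n$. Since $A$ is busy on $[0,\tau_1)$, at any time $t\le\tau_1$ it holds
$$P+r\lambda t-\frac{rt}{h}\pm C\alpha n=P-\frac{r\kappa t}{h}\pm C\alpha n$$
probes and $D+\lambda t\pm C\alpha n$ drivers. For small $\alpha$ it follows that the truncation is not reached and that $\tau_1=hP/(r\kappa)\pm C\alpha n$. Since $\lambda\ge r\kappa/h$, station $A$ holds at least $D+P-C\alpha n$ customers throughout $[0,\tau_1]$.

Let $\tau$ be the first time from $\tau_1$ on at which $A$ is empty, truncated at $\tau_1+n$. At time $\tau_1$ the network holds at most $C\alpha n$ probes. So if $A$ is busy on $[\tau_1,\tau_1+t)$ with $t\le n$, then $t\le C\alpha n+(1-\kappa)t$. Hence $\tau-\tau_1\le C\alpha n$. During $[\tau_1,\tau]$ all drivers at $A$ move to $R$, and at most $C\alpha n$ customers enter the network or leave $R$. The residual times at the timers are $o(n)$. It remains to choose $\alpha$ with $C\alpha\le\eps'$, and then $\delta$ and $q$.
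\end{proof}

\begin{prop}\label{pr:entry}
For every initial state $x$ there is a stopping time $\tau\le C|x|$ such that, w.o.p.\ at scale $|x|$, either $|X(\tau)|\le|x|/4$, or $X(\tau)$ is a batch state of size between $|x|/8$ and $C|x|$.
\end{prop}

\begin{proof}
The customers present initially, including those at $A$, have work $O(m)|x|$ in $\cU$. New customers bring such work at rate at most $1/2$. So $\cU$ first becomes empty by time $O(m)|x|$. The network then holds at most $|x|+O(\lambda m)|x|\le2|x|$ customers. Apply Lemma~\ref{lem:amp} at that time with $n=2|x|$. It gives $N'\le C|x|$ and $|X(\tau)|\le N'+\eps|x|/8$. The first alternative holds if $N'<|x|/8$, and the second holds otherwise.
\end{proof}

\subsection{Auxiliary Races}

In this subsection the network starts from a batch state of size $N$, and $L=N/\beta$. We call an event \emph{likely} if its probability is $1-O(\zeta)$ for all large $N$, uniformly over such states. How large $N$ must be may depend on $B$ and $\theta$.

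Let $u$ be the first time at which $R$ is empty. Let $v$ be the time at which the driver who left $R$ at time $u$ leaves $H$. A FIFO station does not block a flow completely, and some racers and probes trickle through $H$ before time $v$. The next lemma shows that the races nevertheless start with $\cS$ exactly empty. Emptiness on the fluid scale would not be enough.

\begin{lemma}\label{lem:front}
W.o.p., $u\le\zeta L$ and $L-o(N)\le v\le(1+O(\zeta))L$. It is likely that $A$ holds no driver at time $u$ and that $\cS$ is empty at time $v$.
\end{lemma}

\begin{proof}
Let $R$ and $H$ work by independent Poisson clocks of rates $\mu$ and $\beta$: at each tick the first customer in the queue, if any, departs. Let $Z(t)$ be the initial number of drivers at $A$ and $R$, plus the number of external arrivals of drivers in $(0,t]$, minus the number of ticks of $R$ in $(0,t]$. For $t\le u$ this is the number of drivers at $A$ and $R$.

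Let $u^*$ be the first zero of the random walk $Z$. Then $u\le u^*$, with equality exactly when $A$ holds no driver at time $u$. W.o.p.,
$$N/(2\mu)\le u^*\le5N/\mu\le\zeta L .$$
Between $N$ and $(1+O(\zeta))N$ customers leave $H$ by time $v$, and all of them have joined it by time $u$. This proves the first assertion.

\emph{Estimates backward from $u^*$.} Let $\Pi$ be the superposition of the ticks of $R$ and the external arrivals of racers and probes. Up to time $u$, its points are the arrivals at $H$. Mark each point with its kind (a tick, or the type of the customer) and a \emph{weight}. The weight is $0$ for a tick, and is the work in $\cS\cup\{A\}$ for a racer or probe. The marks are i.i.d.\ and independent of the times of the points. The weights $w_1,w_2,\dots$ have mean at most $2/\mu$.

Consider a copy of $H$ with the same initial customers and the same clock, fed by all of $\Pi$. It treats the points in $[0,u]$ exactly as $H$ does. Let $M$ be the number of points of $\Pi$ that leave the copy by time $u^*$. W.o.p., $M\le\beta u^*+o(N)<N$. In that case $H$ and its copy have the same departures up to time $u^*$, because the first $N$ points of $\Pi$ lie in $[0,u]$.

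Cut $(0,u^*]$ into $Z(0)$ \emph{blocks} at the times when $Z$ first hits the levels $Z(0)-1,\dots,1$. The blocks, together with the customers arriving in them, are i.i.d. Each block ends with a tick of $R$, has mean length $1/(\mu-\lambda)$, and begins with an exponential holding time of $Z$ of rate $\mu+\lambda$.

For a large constant $K$ that depends only on $\zeta$ and $\beta$, it is likely that the following hold for all admissible $i$, $j$ and $t$.
\begin{enumerate}
\item[(i)] The last $j$ blocks have total length between $j/(K\mu)$ and $Kj/\mu$, and total weight at most $Kj/\mu$. At most $Kj/\mu$ drivers arrive in them, with total work at $A$ at most $K\delta j/\mu$.
\item[(ii)] The clock of $H$ ticks at most $Kt$ times in $[u^*-t,u^*]$.
\item[(iii)] The last $i$ points of $\Pi$ in $[0,u^*]$ have total service time at least $i/K$ in the copy of $H$.
\item[(iv)] $w_M+w_{M-1}+\dots+w_{M-i+1}\le Ki/\mu$.
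\end{enumerate}
Property (i) follows from Wald's identity and \eqref{max}, applied to the blocks in reverse order. Properties (ii) and (iii) follow from \eqref{max}, because the clock of $H$, and likewise the sequence of service times in the copy, is independent of $(\Pi,Z)$.

For (iv), permute the marks of the first $N-1$ points of $\Pi$ and keep everything else fixed. The walk $Z$ stays positive up to the last of these points and is unchanged from then on. So $u^*$ is unchanged. Departure times from the copy do not depend on the marks, so $M$ is unchanged too. Hence, given any value of $M$ below $N$, the vector $(w_1,\dots,w_M)$ has the same law as its reversal. Now (iv) follows from \eqref{max} for the forward sums.

We draw two consequences. By (ii) and (iv), the points of $\Pi$ that leave $H$ during $[u^*-t,u^*]$ have total weight at most $K^2t/\mu$. Next, let $\mu>K$. By (i), no driver arrives in the last block. If $[u^*-t,u^*]$ meets $j\ge2$ blocks, it contains $j-1$ of them, so $j\le2K\mu t$. Thus at most $2K^2t$ drivers arrive during $[u^*-t,u^*]$, and their work at $A$ is at most $2K^2\delta t$.

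Call a customer \emph{old} if it is present at time $0$ outside $R$. Choose $\eps$ so small that the following holds w.o.p.
\begin{enumerate}
\item[(v)] There are at most $u^*/2$ old customers, and their work in $\cS\cup\{A\}$ is at most $u^*/4$. Those initially at $H$ leave it before time $u^*/2$.
\end{enumerate}
We now show that (i)--(v) and $M<N$ imply the second assertion.

\emph{No driver is at $A$ at time $u$.} Suppose that $u<u^*$. Then $A$ holds $Z(u)\ge1$ drivers at time $u$. Let $u^*-t$ be the start of the busy period of $\cS\cup\{A\}$ that contains $u$; here $0<t\le u^*$. Old customers take part in this busy period only if $t\ge u^*/2$. So, in any case, they contribute at most $t$ customers and work at most $t/2$. Therefore
$$Z(u)\le(2K^2+1)t,\qquad u-(u^*-t)\le t/2+K^2t/\mu+2K^2\delta t .$$
The interval $(u,u^*]$ is covered by at most $Z(u)$ final blocks, so $u^*-u\le KZ(u)/\mu$. Adding, we get
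$$t\le\Bigl(\frac12+\frac{2K^3+K^2+K}{\mu}+2K^2\delta\Bigr)t .$$
This is impossible for large $\mu$ and small $\delta$. Hence $u=u^*$.

\emph{The set $\cS$ is empty at time $v$.} A racer or probe who arrives in the $j$th block from the end is followed by at least $j$ points of $\Pi$ in $[0,u]$. By (iii), it leaves $H$ by time $v-j/K$. So, by (i), the points that leave $H$ during $[v-t,v]$ have total weight at most $K^2t/\mu$.

Suppose that $v$ belongs to a busy period of $\cS$ that started at time $v-t$. Then $t>0$, because the customer who leaves $H$ at time $v$ is a driver. Old customers again take part only if $t\ge u^*/2$. Hence $t\le t/2+K^2t/\mu$, a contradiction.
\end{proof}

From now on, the customers of each type are numbered in order of external arrival after time $u$. Let $\sigma_\ell$ be the service time at $T_\ell$ of the first racer of type $\ell$. Since $u$ is a stopping time, these variables are independent with laws $B_\ell$. They define the winners and $\chi$ as in \eqref{chi}. Put
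$$\nu=\lfloor(1-2\zeta)\lambda L\rfloor,\qquad \Delta=(1-\zeta)m\nu=(\rho+O(\zeta))L .$$
W.o.p., at least $\nu$ customers of each type arrive during $(u,v]$.

\begin{lemma}\label{lem:race}
It is likely that the conclusions of Lemma~\ref{lem:front} hold together with the following.
\begin{enumerate}
\item[(a)] The first $\nu$ probes of each type leave $H$ by time $v+\zeta L$.
\item[(b)] If $\ell$ wins, at most $\zeta\nu$ customers complete two visits to $G_{-\ell}$ during $[v,v+\Delta]$.
\item[(c)] If $\ell$ wins, $G_\ell$ is busy for a time of at most $\zeta L$ during $[v,v+\Delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:front}, and move the time origin to $v$. One law in each pair is a fixed exponential law. So there is $g\in(0,1]$, not depending on $B$, such that with probability $1-O(\zeta)$
$$|\sigma_\ell-\sigma_{-\ell}|>2g\quad\text{for all }\ell .$$

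The types of the external arrivals after $u$ are i.i.d.\ and uniform. By \eqref{max}, there is $K_0=K_0(\zeta,k,r)$ for which two further bounds are likely, for all $i$ and $j$. The $j$th customer of each type is among the first $K_0j$ of these arrivals, and the first $i$ services at $H$ after time $0$ take at most $K_0i/\beta$. No driver was at $A$ or $R$ at time $u$, so everyone who joins $H$ after $u$ has entered the network after $u$. Choose $\beta\ge K_0^2/g$. Then, for $j\le\nu$, the $j$th racer or probe of each type leaves $H$ by time $gj$. Since $\nu\le L/m$, this gives (a) for large $m$.

By \eqref{max}, there is $K\ge4$, depending only on $\zeta,\beta,b,k,r$, such that the following bounds are likely to hold for all $t$ and $j$.
\begin{itemize}
\item At most $Kt$ customers leave $H$ during $(0,t]$.
\item The first $j$ racers of each type need a total time of at most $(K-1)j$ at their timer. Their long services take between $mj/K$ and $Kmj$ in total.
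\item The short services of the first $j$ racers and probes to leave $H$ take at most $K\delta j$ in total.
\end{itemize}
Recall that $\cS$ is empty at time $0$. So, for $j\le\nu$, the $j$th racer of each type leaves its timer by time $Kj$. Also, the gates spend a time of at most $K^2\delta t$ on short services during $[0,t]$. We take $\delta$ so small that $2K^3\delta<g$ and $K^2\delta m\le1$. In particular, $K^2\delta\le1/8$.

Let $\ell$ be a winner, and put $t_0=\sigma_\ell+2g<2K$. The first racer of type $\ell$ reaches $G_\ell$ by time $\sigma_\ell+g$. No racer of type $-\ell$ leaves its timer by time $t_0$. Hence $G_\ell$ is busy for a time of at most $K^2\delta t_0<g$ during $[0,t_0]$, and the first racer of type $\ell$ reaches $G_{-\ell}$ before $t_0$.

We prove by induction that, for $j\le\nu$, the $j$th racer of type $\ell$ reaches $G_{-\ell}$ before time $2Kj$. Suppose this holds for all indices less than $j$, where $2\le j\le\nu+1$. For $t\in[t_0,2Kj)$, at least $\max(1,\lfloor t/2K\rfloor)\ge t/(4K)$ racers of type $\ell$ have reached $G_{-\ell}$ before time $t$. A customer who joins $G_{-\ell}$ at time $t$ is served after all of them. Therefore, with $\Gamma=m/(4K^2)$,
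\begin{equation}\label{stretch}
\text{a visit to $G_{-\ell}$ that starts at $t\in[t_0,2Kj)$ ends after time $\Gamma t$.}
\end{equation}
Let $j\le\nu$ and $t=2Kj$. Applying \eqref{stretch} twice shows that a racer of type $-\ell$ who reaches $G_\ell$ by time $t$ has left $H$ by time $t/\Gamma^2$. The long services of all such racers take at most
$$Km\cdot Kt/\Gamma^2=16K^6t/m\le t/8,$$
if $m$ is large. So $G_\ell$ is busy for a time of at most $t/4$ during $[0,t]$. The $j$th racer of type $\ell$ reaches $G_\ell$ by time $t/2$, and $G_\ell$ is busy while that racer is there. Hence it moves on to $G_{-\ell}$ before time $t$. This completes the induction.

Put $t_1=2K\nu$. Now \eqref{stretch} holds for all $t\in[t_0,t_1]$. A visit to $G_{-\ell}$ that starts after $t_1$ ends after the first $\nu$ long services there, and these take $m\nu+o(N)>\Delta$. For large $N$ we have $t_1/\Gamma\ge t_0$. So a customer who leaves $H$ after time $t_1/\Gamma$ cannot complete one visit to $G_{-\ell}$ by time $t_1$, nor two visits by time $\Delta$. At most $Kt_1/\Gamma=8K^4\nu/m$ customers leave $H$ during $(0,t_1/\Gamma]$. This gives (b) for large $m$.

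In particular, at most $8K^4\nu/m$ racers of type $-\ell$ reach $G_\ell$ by time $\Delta$. So the busy time of $G_\ell$ during $[0,\Delta]$ is at most
$$8K^5\nu+K^2\delta\Delta\le(8K^5+1)L/m .$$
This gives (c) for large $m$.
\end{proof}

We can now compute the effect of one cycle.

\begin{prop}\label{pr:cycle}
From a batch state of size $N$, there are a stopping time $\tau\le CN$ and an event $E$, determined by the path up to $\tau$, with the following properties. The event $E$ holds w.o.p. On $E$, the state $X(\tau)$ is a batch state of size $N'=(1+O(\rho))N$, and the network holds at least $N/(6\beta h)$ customers throughout $[0,\tau]$. Moreover, for all large $N$,
\begin{equation}\label{drift}
\EE\bigl(N'/N-1;\,E\bigr)=\rho\,(\theta-p(B))+O(\rho^2).
\end{equation}
\end{prop}

\begin{proof}
Let $t_*$ be the first time at which $\cU$ is empty. The initial customers have work $(1+O(\zeta))L$ in $\cU$, and new work arrives at rate $O(\rho)$. So, w.o.p.,
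$$v\le t_*\le(1+O(\rho))L .$$
Let $V(t)$ and $U(t)$ be $h/r$ times the number of probes in the network and in $\cU$, respectively. Put $U^*=\max_{t\le t_*}U(t)$.

\emph{Step 1: estimates that hold w.o.p.} Counting arrivals gives $U(t)\le t+O(\zeta)L$ for $t\le t_*$. Probes who arrive after $u$ stay at $H$ until time $v$, so $U(t)\ge t-O(\zeta)L$ for $t\le v$. Hence
\begin{equation}\label{crude}
(1-O(\zeta))L\le U^*\le(1+O(\rho))L .
\end{equation}
We also claim that
\begin{equation}\label{peak}
V(t_*)=U^*+O(\zeta)L .
\end{equation}
For $t\le t'\le t_*$ we have $V(t')\ge V(t)-\kappa(t'-t)-o(N)$, and $V(t)\ge U(t)$. This gives the lower bound. For the upper bound, let $t$ be the supremum of the times up to $t_*$ at which $A$ holds no probe, or $t=0$ if there are none. Then $V(t)\le U^*+O(\zeta)L$. On $(t,t_*)$ station $A$ is busy, and it spends a time $O(\zeta)L$ on drivers. Since $\lambda h<1$, it follows that $V(t_*)\le V(t)+O(\zeta)L$.

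\emph{Step 2: the effect of the races.} We show that, on the likely event of Lemma~\ref{lem:race} and up to events excluded by \eqref{lln},
\begin{equation}\label{fine}
U^*=\bigl(1+\rho(1-\chi)+O(\zeta)\bigr)L .
\end{equation}
If $\chi=1$, the lower bound is part of \eqref{crude}. If $\chi=0$, every probe has to visit twice a gate $G_{-\ell}$ for which $\ell$ wins. By (b), all but $k\zeta\nu$ of the probes who arrive during $(u,v+\Delta]$ are still in $\cU$ at time $v+\Delta$. Some of them arrived before $v$, so $t_*>v+\Delta$. Thus $U^*\ge v+\Delta-O(\zeta)L$, which is the lower bound.

For the upper bound, suppose that the first $\nu$ probes of some type have all left $\cU$ by time $v+t$. From then until $t_*$, the process $U$ is at most
$$t_*+O(\zeta)L-h\nu/r\le\bigl(1+O(\rho)-1/r\bigr)L\le L .$$
Hence $U^*\le L+t+O(\zeta)L$, and it remains to find a suitable $t$.

Take a singleton $\{\ell\}\in\cI$. By (a), the first $\nu$ probes of this type reach $G_\ell$ by time $v+\zeta L$. The gate is busy while any of them is there. For $t\le L$, the work brought to $G_\ell$ during $[v,v+t]$ comes from customers who arrived during $(u,v+t]$, so it is at most $\rho(L+t)+O(\zeta)L$. Therefore some $t=(\rho+O(\zeta))L$ is suitable.

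If $\chi=1$, take instead a set $I\in\cI$ of winners. After time $v+\zeta L$, some gate $G_\ell$ with $\ell\in I$ is busy as long as one of the first $\nu$ probes of type $I$ is in $\cU$. By (c), $t=(k+2)\zeta L<\Delta$ is suitable. This proves \eqref{fine}.

\emph{Step 3: the next batch.} At time $t_*$, station $A$ holds $D$ drivers and $P$ probes, where $D+P=O(\zeta)N\le N$ and $hP/r=V(t_*)$. Apply Lemma~\ref{lem:amp} at that time with $n=N$, and let $\tau$ be the resulting stopping time. By \eqref{par},
$$\frac{\lambda L}{\kappa}=\frac{1-\kappa}{1+(1-\theta)\rho}\,N=\bigl(1-(1-\theta)\rho+O(\zeta)\bigr)N .$$
Together with \eqref{crude} and \eqref{peak}, this gives, w.o.p.,
$$N'/N=U^*/L-(1-\theta)\rho+O(\zeta).$$
So $N'=(1+O(\rho))N$ and $|X(\tau)|\le N'+\eps N/16\le(1+\eps)N'$.

Until time $L/2$, at least $N/3$ of the initial drivers are present. On $[L/2,t_*]$ we have $V\ge L/3$, so at least $N/(3\beta h)$ probes are present. On $[t_*,\tau]$, Lemma~\ref{lem:amp} guarantees at least $N/(3\beta h)-\eps N/16\ge N/(6\beta h)$ customers. Let $E$ be the event that the properties listed in the proposition hold. We have shown that $E$ holds w.o.p.

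Finally, \eqref{fine} gives $N'/N-1=\rho(\theta-\chi)+O(\zeta)$ outside an event of probability $O(\zeta)$. Since $\EE\chi=p(B)$ and $\zeta=\rho^2$, we obtain \eqref{drift}.
\end{proof}

\subsection{Stability Analysis}

The two propositions give the following criterion.

\begin{theorem}\label{th:main}
For every race scheme and all $b,\eta>0$, the parameters $\rho,\beta,m,\mu,\delta,q$ can be chosen so that the following holds for all $B\in\cM_b$ and $\theta\in[0,1]$. At the arrival rate $\lambda_\theta$, all loads are less than one, the loads of the timers are less than $\eta$, and the network is
$$\text{stable if }\ \theta\le p(B)-\eta,\qquad\text{transient if }\ \theta\ge p(B)+\eta .$$
\end{theorem}

\begin{proof}
Choose $\rho<\eta$ small enough for all the preceding arguments, and so that the terms $O(\rho^2)$ below are at most $\eta\rho/2$. Then choose the other parameters in the order described. The load of a timer is at most $\lambda b\le\rho$. Fix $B$ and $\theta$. We call the step in Proposition~\ref{pr:cycle} a \emph{cycle}, and call it \emph{successful} if $E$ occurs.

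We shall use one simple fact twice. For every $a$, the total work in states with $|x|<a$ has bounded mean. So there is a time $t_a$ such that, from all these states, the following event has probability bounded away from zero: nobody arrives during $[0,t_a]$, and the network is empty at time $t_a$.

\emph{Stability.} Let $\theta\le p(B)-\eta$. By \eqref{drift}, $\EE(N';E)\le(1-\eta\rho/2)N$ for large $N$. Fix $i$ with $2C(1-\eta\rho/2)^i\le1/4$, where $C$ is the constant in Proposition~\ref{pr:entry}.

From a state $x$, perform the step in Proposition~\ref{pr:entry}. If its second alternative occurs, perform $i$ cycles. Stop at the first failure, if there is one. This defines a stopping time $\tau\le C'|x|$, where $C'$ does not depend on $x$. For large $|x|$, the outcomes without failure contribute at most $|x|/4$ to $\EE_x|X(\tau)|$. The probability of a failure tends to zero as $|x|\to\infty$.

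The norm $|X(\tau)|$ is at most $|x|$, plus the number of arrivals by time $C'|x|$, plus the timer service times still to be started by the initial customers and these arrivals. Averages of i.i.d.\ integrable variables are uniformly integrable, so the variables $|X(\tau)|/|x|$, $|x|\ge1$, are too. Hence there is $a$ such that
$$\EE_x|X(\tau)|\le|x|/2\quad\text{whenever }|x|\ge a .$$
By iteration, the set $\{|x|<a\}$ is reached from $x$ in mean time at most $2C'|x|$. On this set $\EE_x|X(t_a)|$ is bounded, and the probability of being empty at time $t_a$ is bounded away from zero. By geometric trials, the mean time to reach the empty state from $x$ is at most $2C'|x|$ plus a constant. So the network is stable.

\emph{Transience.} Let $\theta\ge p(B)+\eta$. On $E$ we have $\log(N'/N)=N'/N-1+O(\rho^2)$. So there is $N_*$ such that $\EE(\log(N'/N);E)\ge\eta\rho/2$ for $N\ge N_*$.

Start from a batch state. Perform cycles until one fails or the size falls below $N_*$. Let $Y_i$ be the logarithm of the size after $i$ cycles. At a failed cycle, and at all steps after the procedure has stopped, define the increment of $Y$ to be $\eta\rho/2$. Then the increments of $Y$ are bounded by $1$ and have conditional means at least $\eta\rho/2$. By Azuma's inequality,
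$$\PP\bigl(Y_{i+j}-Y_i\le j\eta\rho/4\ \big|\ \text{the past up to step }i\bigr)\le e^{-cj},$$
where $c>0$ depends only on $\eta\rho$.

Therefore $Y_i\to\infty$ almost surely. Also, the mean number of visits of $Y$ to any interval of length $\log2$ is bounded by a constant that does not depend on $N_*$. By \eqref{wop}, we may take $N_*$ so large that the probability that some cycle fails is at most $1/4$. Next take an integer $N^*$ so large that, from any size at least $N^*$, the process $Y$ falls below $\log N_*$ with probability at most $1/4$.

From a batch state of size at least $N^*$, then, with probability at least $1/2$ all cycles succeed and the sizes tend to infinity. By the lower bound in Proposition~\ref{pr:cycle}, the number of customers tends to infinity on this event.

Now start from any state, and let $a\ge8N^*$. Repeat the step in Proposition~\ref{pr:entry} as long as the norm is at least $a$ and the first alternative occurs. Each repetition divides the norm by at least $4$. So, by \eqref{wop}, the probability of a failure is at most $1/2$ if $a$ is large. Without a failure, we reach either a batch state of size at least $N^*$ or the set $\{|x|<a\}$. From that set, with probability bounded away from zero, the network empties and then $N^*$ drivers arrive and gather at $R$ before anything else happens.

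Thus the probability that the number of customers tends to infinity is bounded away from zero over all initial states. By the Markov property and L\'evy's zero--one law, it equals one.
\end{proof}

The basic example gives a network with seven stations and seventeen classes, in which only $T_1$ uses $B$. Its stations and routes are fixed. Its \emph{stability region} is the set of parameter vectors $(\lambda,s,\beta,\mu,m,h,\delta,q)$ at which it is stable.

\begin{theorem}\label{th:seven}
Let $B$ and $\widetilde B$ have finite means, and let $B^*(s)>\widetilde B^*(s)$ for some $s>0$. Then the remaining parameters of the seven-station network can be chosen so that, for all $\lambda$ in an interval of positive length, all loads are less than one and the network is stable with $B$ and transient with $\widetilde B$. Consequently, different distributions with finite means have different stability regions.
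\end{theorem}

\begin{proof}
Let $b$ bound both means, and put $\eta=(B^*(s)-\widetilde B^*(s))/3$. Apply Theorem~\ref{th:main} with $\widetilde B^*(s)+\eta\le\theta\le B^*(s)-\eta$. The last assertion holds because the Laplace transform determines the distribution.
\end{proof}

\noindent{\bf Remark.} Let $f$ be the standard lognormal density. The densities $f(t)$ and $f(t)(1+\frac12\sin(2\pi\log t))$ are positive on $(0,\infty)$ and have the same power moments of all integer orders (Heyde (1963)). By Theorem~\ref{th:seven}, at suitable parameters the network is stable with one of them and transient with the other. So no necessary and sufficient stability condition for FIFO networks can be expressed through the fluid model, or through the routing and the power moments.

Similarly, by Jensen's inequality, the network can be made stable with exponential service at $T_1$ and transient with deterministic service of the same mean. This is the opposite order to that in the example of Dai, Hasenbein and Vande Vate (2004). Taking $\cI=\{\{-1\}\}$ gives $p(B)=1-B^*(s)$ and reverses the roles of the two distributions.

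\medskip
With more races, $B^*(s)$ can be replaced by any continuous functional.

\begin{theorem}\label{th:univ}
Let $b,\eta>0$, and let $F:\cM_b\to[0,1]$ be weakly continuous. There are numbers $0<\lambda_0<\lambda_1$ and a FIFO network, whose service times have fixed exponential laws except at some single-class stations that use $B$, with the following property. For all $B\in\cM_b$ and $\theta\in[0,1]$, at the common arrival rate $\lambda_0+\theta(\lambda_1-\lambda_0)$, all loads are less than one and the network is
$$\text{stable if }\ \theta\le F(B)-\eta,\qquad\text{transient if }\ \theta\ge F(B)+\eta .$$
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, applied with $\eta/2$, it suffices to find a race scheme with $|p(B)-F(B)|\le\eta/2$ on $\cM_b$.

The map $B\mapsto(B^*(1),B^*(2),\dots)$ is continuous on the compact set $\cM_b$. It is injective, because its values are the moments of the bounded variable $e^{-\sigma}$, where $\sigma$ has law $B$. So there are $d$ and $\gamma>0$ such that
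$$\max_{i\le d}|B^*(i)-\widetilde B^*(i)|\le2\gamma\quad\text{implies}\quad|F(B)-F(\widetilde B)|\le\eta/8 .$$

For each $i\le d$, take $n$ pairs of labels in which $B$ races against the exponential law of rate $i$. Let $y_i$ be the fraction of these races won by $B$. By Chebyshev's inequality, $n$ can be chosen independently of $B$ so that $\max_i|y_i-B^*(i)|\le\gamma$ with probability at least $1-\eta/8$. For each possible vector $y$, fix $B_y\in\cM_b$ with $\max_i|y_i-B_y^*(i)|\le\gamma$ if there is one, and an arbitrary $B_y\in\cM_b$ otherwise. Then $|\EE F(B_y)-F(B)|\le\eta/4$.

Add $n'$ races between equal exponential laws, where $2^{-n'}\le\eta/8$. Their outcomes are the binary digits of a variable $\xi$ that is uniform on $\{i2^{-n'}:0\le i<2^{n'}\}$. The event $\{\xi<F(B_y)\}$ has probability within $3\eta/8$ of $F(B)$, and it is determined by the set of winners. Let $\cI$ list the sets of winners for which it occurs.

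Finally, add one race between exponential laws in which a label $j$ wins with probability at most $\eta/8$, and add the singleton $\{j\}$ to $\cI$. This gives the required race scheme.
\end{proof}

\begin{cor}
For any two disjoint closed subsets of $\cM_b$, there is a FIFO network as in Theorem~\ref{th:univ} that, for all arrival rates in an interval of positive length, is stable for every $B$ in the first set and transient for every $B$ in the second.
\end{cor}

\begin{proof}
Take a continuous $F:\cM_b\to[0,1]$ equal to $1$ on the first set and to $0$ on the second. Apply Theorem~\ref{th:univ} with $\eta=1/4$ and $1/4\le\theta\le3/4$.
\end{proof}

For example, a FIFO network can be stable when $B$ is a given exponential law in $\cM_b$, and transient for every $B\in\cM_b$ outside a prescribed neighbourhood of that law.

\medskip
\noindent{\bf Remark.} The construction uses widely separated parameters. The interval $[\lambda_0,\lambda_1]$ is short, and the load of $A$ is close to one. We make no claim about arrival rates outside this interval, or about the band $|\theta-F(B)|<\eta$. We do not know the smallest number of FIFO stations for which stability can depend on more than the routing and the means.

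\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\item Bramson, M. (1994). Instability of FIFO queueing networks. \emph{Ann. Appl. Probab.} 4, 414--431.
\item Bramson, M. (1996). Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems} 22, 5--45.
\item Bramson, M. (1999). A stable queueing network with unstable fluid model. \emph{Ann. Appl. Probab.} 9, 818--853.
\item Chernova, N., Foss, S. and Kim, B. (2011). On the stability of a polling system with an adaptive service mechanism. arXiv:1105.2069.
\item Chernova, N., Foss, S. and Kim, B. (2012). A polling system whose stability region depends on a whole distribution of service times. arXiv:1205.6234.
\item Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 49--77.
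\item Dai, J. G., Hasenbein, J. J. and Vande Vate, J. H. (2004). Stability and instability of a two-station queueing network. \emph{Ann. Appl. Probab.} 14, 326--377.
\item Fayolle, G., Malyshev, V. A. and Menshikov, M. V. (1995). \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press.
\item Foss, S. (2009). Some open problems related to stability. arXiv:0909.0462.
\item Foss, S. and Kovalevskii, A. (1999). A stability criterion via fluid limits and its application to a polling model. \emph{Queueing Systems} 32, 131--168.
\item Gamarnik, D. and Hasenbein, J. J. (2005). Instability in stochastic and fluid queueing networks. \emph{Ann. Appl. Probab.} 15, 1652--1690.
\item Heyde, C. C. (1963). On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. Ser. B} 25, 392--393.
\item Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems Inform. Transmission} 28, 199--220.
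\item Seidman, T. I. (1994). ``First come, first served'' can be unstable! \emph{IEEE Trans. Automat. Control} 39, 2166--2171.
\end{list}

\end{document}
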